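# SPARSE RECOVERY AND RANK MINIMIZATION ARE NP-HARD FAR BELOW THE UNIQUENESS THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated $l_{1-2}$ models identify every $s$-sparse vector as soon as the kernel of the sensing matrix contains no nonzero $2s$-sparse vector. We prove that no polynomial-time algorithm shares this guarantee unless NP = RP, even if $2s$ is replaced by $Ks$ for an arbitrarily large constant $K$. The result holds over every fixed finite field, and over the reals for 0/1 signals and polynomially bounded integer matrices. Its matrix counterpart holds already at rank one. In particular, bounded distance decoding of binary linear codes is NP-hard under randomized reductions at every constant fraction of the minimum distance, whereas earlier reductions require a fraction above one half. The same conclusion follows for Euclidean lattices. The proof rests on a rank inequality for truncated moment matrices.

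**Key words.** bounded distance decoding, compressed sensing, NP-hardness, rank minimization, spark, truncated $l_{1-2}$ minimization.

**AMS subject classifications.** 68Q17, 90C26, 94A12, 94B35

## 1. Introduction

We study the complexity of two recovery problems in the regime where their solutions are unique. They are sparse recovery and rank minimization:

$$\min_{\mathbf x}\|\mathbf x\|_0\quad\text{subject to}\quad \mathbf A\mathbf x=\mathbf y,\tag{1.1}$$

$$\min_{\mathbf X}\operatorname{rank}(\mathbf X)\quad\text{subject to}\quad \mathcal A(\mathbf X)=\mathbf b.\tag{1.2}$$

Let $\operatorname{spark}(\mathbf A)$ be the least number of nonzero entries of a nonzero vector in $\ker(\mathbf A)$. Let $\operatorname{mrk}(\mathcal A)$ be the least rank of a nonzero matrix in $\ker(\mathcal A)$. All $s$-sparse vectors, respectively all matrices of rank at most $r$, are determined by their measurements exactly when

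$$\operatorname{spark}(\mathbf A)>2s,\qquad\text{respectively}\qquad \operatorname{mrk}(\mathcal A)>2r;\tag{1.3}$$

see [8, 22]. Over the reals and up to scaling, (1.3) says that the restricted isometry constants satisfy $\delta_{2s}<1$ and $\rho_{2r}<1$.

Convex relaxations need stronger hypotheses, such as $\delta_{2s}<1/\sqrt2$ [7], and this gap is a main motive for nonconvex models. Ma, Lou, and Huang [17] closed it at the level of global minimizers. Their truncated $l_{1-2}$ metric is

$$\|\mathbf x\|_{t,1-2}:=\|\mathbf x_{\Gamma^c}\|_1-\|\mathbf x_{\Gamma^c}\|_2,$$

where $\Gamma$ indexes $t$ entries of largest magnitude. The matrix version $\|\mathbf X\|_{t,*-F}$ applies this formula to the singular values. They showed that the models

$$\min_{\mathbf x}\|\mathbf x\|_{t,1-2}\quad\text{subject to}\quad\mathbf A\mathbf x=\mathbf y,\tag{1.4}$$

$$\min_{\mathbf X}\|\mathbf X\|_{t,*-F}\quad\text{subject to}\quad\mathcal A(\mathbf X)=\mathbf b\tag{1.5}$$

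are exact under (1.3) alone when $t=s-1$ and $t=r-1$ [17, Theorems 3.6 and 3.7, Remark 3.3]. Their algorithm, however, is only guaranteed to approach critical points. This leaves the question of whether any efficient algorithm succeeds under (1.3), or at least when (1.3) holds with a wide margin. The classical NP-hardness proofs [4, 20] do not answer it, because they provide no lower bound on the spark.

Over a finite field, this is the *bounded distance decoding* problem: $\ker(\mathbf A)$ is a linear code, and the spark is its minimum distance. Its complexity was raised by Vardy [25] and again in [10]. Dumer, Micciancio, and Sudan [9] proved hardness of decoding at any fraction $\alpha>1/2$ of the minimum distance and left $\alpha\le1/2$ open. For Euclidean lattices, NP-hardness is known for $\alpha>1/\sqrt2$ [16], and in $l_p$ norms the known range approaches $\alpha>1/2$ as $p\to\infty$ [3]. Hecht and Safra [11] reach smaller fractions for lattices with large $p$, by superpolynomial reductions. The reductions in [9, 16, 3] start from a ball containing many codewords, and such a ball has radius at least half the minimum distance.

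Other related lower bounds concern different tasks. These include prediction with ill-conditioned designs [26], least squares with a relaxed sparsity budget [15], and computing or approximating the spark and similar quantities [23, 6, 5, 27].

We show that (1.1) and (1.2) remain NP-hard under randomized reductions when the factor 2 in (1.3) is replaced by any constant. To our knowledge, this is the first such result within the unique decoding radius for binary codes and for Euclidean lattices. Our real instances have 0/1 solutions, and (1.4) and (1.5) are exact on them for all $t$ from zero to far beyond the critical value.

The closest techniques are those of Austrin and Khot [2], Micciancio [18], and especially Bhattiprolu, Guruswami, Lee, and Ren [6]. In [6], a quadratic system is linearized so that its solutions become rank-one matrices. An encoding then makes matrices of higher rank denser by a constant factor, and tensor powers of the resulting code amplify this factor. Tensor powers do not amplify uniqueness, however. If $\mathbf h$ is the sparsest codeword and $\mathbf v$ is another one, then $\mathbf h\otimes\cdots\otimes\mathbf h\otimes\mathbf v$ keeps the original ratio.

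We raise the degree of the linearization instead, using moment functionals as in [14] but without positivity. Low-rank moment matrices also appear in the hardness proof of [13]. The new ingredient is Lemma 3.2: a spurious functional still has rank at least two *after the true solution has been truncated away*. This yields a constant gain in every degree.

Section 2 fixes notation and illustrates the truncation. Section 3 states the results, Section 4 describes the reduction, and Section 5 concludes. Proofs are collected in the appendices.

## 2. Notation and toy example

**2.1. Notation.** The field $\mathbb F$ is either $\mathbb R$ or a fixed finite field. Inputs over $\mathbb R$ have integer entries. The spark and $\operatorname{mrk}$ of an injective map are infinite.

Let $P_d$ be the space of polynomials over $\mathbb F$ of degree at most $d$ in $z_1,\dots,z_M$. A *Boolean system* is a finite set $\mathcal Q\subset P_2$ that contains every $z_i^2-z_i$. Its set of common zeros is denoted by $Z\subseteq\{0,1\}^M$. Define

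$$I_d:=\{f\in P_d: f\text{ vanishes on }Z\},$$

$$V_d:=\{L:P_d\to\mathbb F\text{ linear}:\ L(gQ)=0\text{ whenever }Q\in\mathcal Q\text{ and }\deg g+\deg Q\le d\}.$$

For $\mathbf w\in Z$, the evaluation $\mathrm{ev}_{\mathbf w}(f):=f(\mathbf w)$ belongs to $V_d$. We use two elementary facts about $L\in V_d$.

- If $f\in P_k$ and $k\le d$, then $L_f(g):=L(fg)$ defines an element of $V_{d-k}$.
- If $f,g\in P_d$ agree on $\{0,1\}^M$, then $L(f)=L(g)$. Indeed, replacing $z_i^2$ by $z_i$ reduces both to the same multilinear polynomial without raising degrees.

**2.2. A toy example.** Consider the system

$$z_1^2=z_1,\qquad z_2^2=z_2,\qquad z_1z_2=z_1+z_2,$$

whose only solution is $(0,0)$. An element $L\in V_2$ is determined by $c=L(1)$, $a=L(z_1)$, and $b=L(z_2)$. Its moment matrix in the basis $1,z_1,z_2$ is

$$\mathbf X=\begin{bmatrix}c&a&b\\a&a&a+b\\b&a+b&b\end{bmatrix}.\tag{2.1}$$

The true solution corresponds to $(a,b,c)=(0,0,1)$ and occupies only the first column. Discard that column. The remaining $3\times2$ matrix has minors $a^2$ and $-b^2$, so its rank is either zero or two, and never one.

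Over $\mathbb F_2$, encode $\mathbf X$ by the 64 values $\mathbf u^T\mathbf X\mathbf v$ with $\mathbf u,\mathbf v\in\mathbb F_2^3$. The true solution has 16 nonzero values, and every other nonzero matrix (2.1) has at least 24. Because the rank bound survives truncation, this factor $3/2$ can be collected again each time the degree is raised.

## 3. Theory of recovery below the uniqueness threshold

Section 3.1 develops the amplification, Section 3.2 states the hardness theorems, and Section 3.3 gives their consequences.

**3.1. Preliminary results.** Throughout this subsection, $\mathcal Q$ is a Boolean system with $|Z|\le1$.

**Definition 3.1.** A functional $L\in V_d$ is *spurious* if it does not vanish identically on $I_d$. A list $\ell_1,\dots,\ell_{n_0}\in P_1$ is an *$(s_0,\gamma)$-encoder* if the following hold:

- (E1) For $\mathbf w\in Z$, at most $s_0$ of the values $\ell_i(\mathbf w)$ are nonzero.
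- (E2) For nonzero $L\in V_1$, at least $s_0/2$ of the values $L(\ell_i)$ are nonzero.
- (E3) For linearly independent $L,L'\in V_1$, at least $(1+\gamma)s_0$ of the pairs $(L(\ell_i),L'(\ell_i))$ are nonzero.

If $Z=\{\mathbf w\}$, every functional other than a multiple of $\mathrm{ev}_{\mathbf w}$ is spurious. If $Z=\emptyset$, every nonzero functional is spurious. Given an encoder, put

$$E_d(L):=\big(L(\ell_{i_1}\cdots\ell_{i_d})\big)_{1\le i_1,\dots,i_d\le n_0}.$$

By (E1), the vector $E_d(\mathrm{ev}_{\mathbf w})=E_1(\mathrm{ev}_{\mathbf w})^{\otimes d}$ is $s_0^d$-sparse.

**Lemma 3.2** (truncated rank). *Let $d\ge2$ and let $L\in V_d$ be spurious. Then the bilinear form $(\ell,f)\mapsto L(\ell f)$ on $P_1\times I_{d-1}$ has rank at least two.*

**Lemma 3.3** (amplification). *Let $d,k\ge1$.*

(a) *For any $(s_0,\gamma)$-encoder, $E_d$ is injective on $V_d$, and every spurious $L\in V_d$ satisfies*

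$$\|E_d(L)\|_0\ge\tfrac12(1+\gamma)^{d-1}s_0^d.\tag{3.1}$$

(b) *For $L\in V_{8k}$, let $\mathbf X(L):=(L(fg))_{f,g}$, where $f$ and $g$ range over the squarefree monomials of degree at most $4k$. If $L$ is spurious, then $\operatorname{rank}\mathbf X(L)\ge2^k$.*

Both lemmas are proved in Appendix A.

**3.2. Hardness of exact recovery.**

**Definition 3.4.** Let $K\ge2$.

- In *sparse recovery with margin $K$*, the input $(\mathbf A,\mathbf y,s)$ is promised to satisfy $\operatorname{spark}(\mathbf A)>Ks$ and $\mathbf y=\mathbf A\bar{\mathbf x}$ for an $s$-sparse $\bar{\mathbf x}\in\mathbb F^n$. The task is to find $\bar{\mathbf x}$.
- In *rank minimization with margin $K$*, the input $(\mathcal A,\mathbf b,r)$ is promised to satisfy $\operatorname{mrk}(\mathcal A)>Kr$ and $\mathbf b=\mathcal A(\bar{\mathbf X})$ for some $\bar{\mathbf X}\in\mathbb F^{n\times n}$ of rank at most $r$. The task is to find $\bar{\mathbf X}$.

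We call such a problem *NP-hard under randomized reductions* if SAT can be decided in randomized polynomial time, with one-sided error, using any solver that is correct on inputs satisfying the promise. A randomized polynomial-time solver would then imply NP = RP.

**Theorem 3.5.** *Let $\mathbb F$ be $\mathbb R$ or any fixed finite field, and let $K\ge2$ be any integer. Sparse recovery with margin $K$ is NP-hard under randomized reductions. Over $\mathbb R$, this holds even if $\bar{\mathbf x}\in\{0,1\}^n$ and the entries of $\mathbf A$ are integers bounded by a polynomial in $n$.*

**Theorem 3.6.** *For the same $\mathbb F$ and $K$, rank minimization with margin $K$ is NP-hard under randomized reductions, even if $r=1$ and $\bar{\mathbf X}=\mathbf v\mathbf v^T$ with $\mathbf v\in\{0,1\}^n$.*

The next theorem gives two refinements.

**Theorem 3.7.**

(a) *Fix a finite field and $K\ge2$. There is a deterministic polynomial-time map from 3-CNF formulas with at most one satisfying assignment to triples $(\mathbf A,\mathbf y,s)$ with $\operatorname{spark}(\mathbf A)>Ks$. The system $\mathbf A\mathbf x=\mathbf y$ has an $s$-sparse solution if the formula is satisfiable, and no $Ks$-sparse solution otherwise.*

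(b) *Fix $\mathbb F$ and $0<\epsilon<1$. Neither problem in Definition 3.4 has a randomized polynomial-time algorithm for the margin $K=2^{(\log n)^{1-\epsilon}}$, unless NP is contained in randomized quasipolynomial time.*

These theorems are proved in Appendix C.

*Remark 3.1.* Over a finite field, an instance with $\operatorname{spark}(\mathbf A)>2s$ has at most one $s$-sparse solution. The parsimonious Cook–Levin reduction therefore maps it to a formula with at most one satisfying assignment. With Theorem 3.7 (a), this shows that the decision problem is deterministically equivalent to unambiguous SAT for every constant $K\ge2$. Hence it is NP-hard under deterministic reductions if and only if unambiguous SAT is.

*Remark 3.2.* After scaling, our real instances satisfy $\delta_{Ks}<1$ and $\rho_K<1$. We do not claim that these constants stay bounded away from one as $n$ grows. The theorems concern the worst case and are consistent with the good performance on random instances reported in [17].

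**3.3. Truncated models, codes, and lattices.** On the hard instances, the difficulty cannot be attributed to a poor choice of the truncation level.

**Corollary 3.8.** *The real instances in Theorems 3.5 and 3.6 can be chosen so that*

(a) *$\bar{\mathbf x}$ is the unique solution of (1.4) for every $0\le t\le(K-1)s-1$;*

(b) *$\bar{\mathbf X}$ is the unique solution of (1.5) for every $0\le t\le K-2$.*

**Corollary 3.9.** *For every constant $0<\alpha<1/2$, the following problems are NP-hard under randomized reductions.*

(a) *Given a linear code over a fixed finite field and a word within $\alpha$ times its minimum distance, find the nearest codeword.*

(b) *For fixed $1\le p<\infty$, given a lattice and a point within $\alpha$ times its minimum $l_p$ distance, find the nearest lattice point.*

(c) *For fixed $1\le p<\infty$, find a shortest nonzero vector of a lattice, given that all lattice vectors not parallel to it are longer by a factor of at least $1/\alpha$.*

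Both corollaries are proved in Appendix C.

## 4. The reduction

We convert a formula into a Boolean system, equip the system with an encoder, and take the linear equations that describe $V_d$ as measurements.

**4.1. From formulas to Boolean systems.** Write the literals of a clause as $u_1,u_2,u_3$, each of the form $z_i$ or $1-z_i$. Introduce a new variable $v$ for the clause and impose

$$v-(1-u_1)(1-u_2)=0,\qquad v(1-u_3)=0.\tag{4.1}$$

Add the Boolean equations for all variables. Over every field, the solutions of this system correspond bijectively to the satisfying assignments.

We use two isolation results.

- (Valiant–Vazirani [24]) There is a randomized polynomial-time transformation of 3-CNF formulas that preserves unsatisfiability and turns a satisfiable formula into a uniquely satisfiable one with inverse polynomial probability.
- (Mulmuley–Vazirani–Vazirani [19]) If $M$ elements receive independent uniform weights from $\{1,\dots,2M\}$, then any fixed nonempty family of subsets has a unique member of minimum weight with probability at least $1/2$.

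**4.2. Construction of encoders.** Over finite fields, we use the powering code of [1] and the standard averaging argument for pairs of codewords; compare [2, 6].

**Lemma 4.1.** *For a Boolean system over $\mathbb F_q$ in $M$ variables, an $(s_0,1/(2q))$-encoder of length $O(M^2)$, together with $s_0$, can be computed in deterministic polynomial time.*

Over $\mathbb R$, we also want the encoded solution to be a 0/1 vector. Following an idea of [6], we use a random kernel that contains many sparse 0/1 vectors but no two-dimensional subspace of comparable support.

**Lemma 4.2.** *Let $\mathcal Q$ be a satisfiable system from Section 4.1, padded so that its number $N$ of variables is even and sufficiently large. In randomized polynomial time one can construct an integer matrix $\mathbf H_1$ and a real Boolean system $\mathcal Q'$ with polynomially bounded integer coefficients such that, with probability at least $N^{-O(1)}$:*

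(a) *$\mathcal Q'$ has exactly one solution $\mathbf z$, and $\mathbf H_1\mathbf z$ solves $\mathcal Q$;*

(b) *the variables of $\mathcal Q'$ are partitioned into $N$ blocks, and $\sigma_j-1\in\mathcal Q'$ for each $j$, where $\sigma_j$ is the sum of the variables in block $j$;*

(c) *the variables themselves form an $(N,1/2)$-encoder for $\mathcal Q'$.*

Both lemmas are proved in Appendix B.

**4.3. Forming the measurements.**

*Vectors.* Take a Boolean system with an $(s_0,\gamma)$-encoder. Choose $d\ge2$ with

$$(1+\gamma)^{d-1}>2K,\qquad\text{and set}\qquad s:=s_0^d,\quad n:=n_0^d.\tag{4.2}$$

Compute a matrix $\mathbf A_0$ with kernel $E_d(V_d)$. Compute also a vector $\mathbf c$ with $\mathbf c^TE_d(L)=L(1)$ for all $L\in V_d$, which exists because $E_d$ is injective. Put

$$\mathbf A:=\begin{bmatrix}\mathbf A_0\\ \mathbf c^T\end{bmatrix},\qquad\mathbf y:=\begin{bmatrix}\mathbf 0\\1\end{bmatrix}.\tag{4.3}$$

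Over a finite field, Gaussian elimination does this in time polynomial in $n$.

For the system $\mathcal Q'$ of Lemma 4.2, we choose the rows explicitly. For $g\in P_j$, let $g^{[j]}$ be the form of degree $j$ obtained by multiplying each monomial by the appropriate power of $\sigma_1$. Read a symmetric array $\mathbf x$ as the functional on forms of degree $d$ that sends $z_{i_1}\cdots z_{i_d}$ to $x_{i_1\dots i_d}$. The rows of $\mathbf A_0$ require that $\mathbf x$ be symmetric and annihilate $\mu\,Q^{[\deg Q]}$ for all $Q\in\mathcal Q'$ and all monomials $\mu$ of degree $d-\deg Q$. The row $\mathbf c^T$ evaluates $\sigma_1^d$.

Every $L\in V_d$ satisfies $L(g)=L(g^{[d]})$, so $E_d(L)$ obeys the equations of $\mathbf A_0$. Conversely, if $\mathbf x$ obeys them, then $g\mapsto\mathbf x(g^{[d]})$ lies in $V_d$ and has encoding $\mathbf x$. Thus $\ker(\mathbf A_0)=E_d(V_d)$, and the entries of $\mathbf A$ are polynomially bounded integers.

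*Matrices.* Choose $k$ with $2^k>K$. Index the rows and columns of $\mathbf X$ by the subsets of $\{1,\dots,M\}$ of size at most $4k$. The first measurements are

$$X_{S,T}-X_{S',T'}=0\qquad\text{whenever }S\cup T=S'\cup T'.$$

They say that $\mathbf X=\mathbf X(L)$ for a unique functional $L$ on $P_{8k}$ that respects the Boolean equations. The remaining measurements, written in the entries of $\mathbf X$, are the equations defining $V_{8k}$ and the equation $L(1)=1$. This defines $(\mathcal A,\mathbf b)$ in time $M^{O(k)}$.

## 5. Conclusions

We have shown that uniqueness, even with an arbitrarily large constant margin, does not make sparse recovery or rank minimization tractable unless NP = RP. The guarantee that truncated $l_{1-2}$ models enjoy at their global minimizers therefore cannot be transferred to an efficient algorithm. The same argument establishes the hardness of bounded distance decoding for linear codes and Euclidean lattices. Our method does not give NP-hardness for a polynomial margin $K=n^c$, which remains a natural next question for binary codes.

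## Appendix A. Proofs of Lemmas 3.2 and 3.3

The substitution $z_i\mapsto1-z_i$ preserves degrees and the Boolean equations. It changes $\mathbf X(L)$ only by a change of basis. We may therefore assume that $Z=\emptyset$ or $Z=\{\mathbf 0\}$. Then $I_d$ is spanned by all monomials in $P_d$ in the first case, and by the nonconstant ones in the second.

For spurious $L\in V_d$, fix a monomial $f_0\in I_d$ with $L(f_0)\ne0$ whose degree $e$ is as small as possible. By minimality and the Boolean equations, $f_0$ is squarefree.

*Proof of Lemma 3.2.* Suppose first that $e\ge2$, and write $f_0=z_iz_jg$ with $i\ne j$. The monomials $z_ig$ and $z_jg$ lie in $I_{d-1}$, and $L$ vanishes on them by minimality. Hence

$$\begin{bmatrix}L(z_i\cdot z_jg)&L(z_i\cdot z_ig)\\L(z_j\cdot z_jg)&L(z_j\cdot z_ig)\end{bmatrix}=\begin{bmatrix}L(f_0)&0\\0&L(f_0)\end{bmatrix},$$

and the form has rank at least two.

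Now let $e\le1$, so that $f_0\in I_1\subseteq I_{d-1}$, and suppose that the rank is at most one. The row indexed by $\ell=1$ is nonzero, so the row indexed by $z_i$ is $a_i$ times that row for some $a_i\in\mathbb F$. With $\mathbf a=(a_1,\dots,a_M)$, we obtain

$$L(\ell g)=\ell(\mathbf a)L(g)\qquad\text{for all }\ell\in P_1,\ g\in I_1.\tag{A.1}$$

Taking $\ell=g=f_0$ and using $L(f_0^2)=L(f_0)\neq0$ gives $f_0(\mathbf a)=1$. For $g\in I_1$, we can apply (A.1) to $f_0g$ in both orders, which gives

$$L(g)=L(f_0g)=g(\mathbf a)L(f_0).$$

The products $\ell g$ in (A.1) span $I_2$. It follows that $L(h)=h(\mathbf a)L(f_0)$ for every $h\in I_2$.

Each $Q\in\mathcal Q$ belongs to $I_2$ and satisfies $L(Q)=0$. Therefore $Q(\mathbf a)=0$ for all $Q\in\mathcal Q$, that is, $\mathbf a\in Z$. But $f_0$ vanishes on $Z$, while $f_0(\mathbf a)=1$. This is a contradiction. $\square$

*Proof of Lemma 3.3.* For (a), we prove (3.1) by induction on $d$. The case $d=1$ follows from (E2). Let $d\ge2$ and let $L\in V_d$ be spurious. By Lemma 3.2, the subspace

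$$\{L_f:f\in I_{d-1}\}\subseteq V_1$$

has dimension at least two. By (E3), there are at least $(1+\gamma)s_0$ indices $i$ such that $L(\ell_if)\ne0$ for some $f\in I_{d-1}$. For each such $i$, the functional $L_{\ell_i}\in V_{d-1}$ is spurious. The slice of $E_d(L)$ with first index $i$ is $E_{d-1}(L_{\ell_i})$. The slices occupy disjoint coordinates, so

$$\|E_d(L)\|_0\ge(1+\gamma)s_0\cdot\tfrac12(1+\gamma)^{d-2}s_0^{d-1},$$

which is (3.1). A nonzero functional that is not spurious is a multiple of $\mathrm{ev}_{\mathbf w}$, and $E_1(\mathrm{ev}_{\mathbf w})^{\otimes d}\ne\mathbf 0$ by (E2). Thus $E_d$ is injective.

For (b), write $z_J:=\prod_{i\in J}z_i$ and $f_0=z_S$, where $|S|=e\le8k$.

Suppose first that $e\ge2k$. Consider the rows $z_J$ and columns $z_{S\setminus J'}$, where $J,J'\subset S$ have size $\lfloor e/2\rfloor$. These monomials have degree at most $4k$. The corresponding entry is $L(z_{J\cup(S\setminus J')})$. It equals $L(f_0)$ if $J=J'$. Otherwise $J\cup(S\setminus J')$ is a nonempty proper subset of $S$, and the entry vanishes by minimality. Hence

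$$\operatorname{rank}\mathbf X(L)\ge\binom{e}{\lfloor e/2\rfloor}\ge\binom{2k}{k}\ge2^k.$$

Suppose next that $e<2k$. Call a product $f$ of factors $z_i$ and $1-z_i$ *active* if $f$ vanishes on $Z$ and $L(f)\ne0$. In particular, $f_0$ is active.

Let $f$ be active with $\deg f\le8k-2$. The restriction of $L_f$ to $P_2$ is a spurious element of $V_2$. If $Z=\emptyset$, this holds because $L_f(1)\ne0$. If $Z=\{\mathbf 0\}$, then $f$ has a factor $z_j$, and $L_f(z_j)=L(f)\ne0$.

Apply Lemma 3.2 to this functional with $d=2$. Some row $z_i$ of its bilinear form is not a multiple of the row $1$, so the rows $z_i$ and $1-z_i$ are both nonzero. Consequently, there are monomials $g,g'$ of degree at most one such that

$$fz_ig\qquad\text{and}\qquad f(1-z_i)g'$$

are both active. On $\{0,1\}^M$, these two products have disjoint supports contained in the support of $f$.

Start from $f_0$ and split for $k$ rounds. This gives $2^k$ active products $f_1,\dots,f_{2^k}$ with pairwise disjoint supports and degrees at most $e+2k<4k$. They satisfy $L(f_if_j)=0$ for $i\ne j$, and $L(f_i^2)=L(f_i)\ne0$. Each agrees on $\{0,1\}^M$ with a linear combination of the monomials indexing $\mathbf X(L)$. Hence $\operatorname{rank}\mathbf X(L)\ge2^k$. $\square$

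## Appendix B. Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* Let $\mathbb F'$ be the smallest extension of $\mathbb F_q$ with at least $4qM$ elements, and let $\operatorname{Tr}$ be its trace to $\mathbb F_q$. For $a,b\in\mathbb F'$, define

$$\ell_{a,b}:=\operatorname{Tr}(b)+\sum_{i=1}^M\operatorname{Tr}(ba^i)z_i,\qquad s_0:=\Big(1-\frac1q\Big)|\mathbb F'|^2.$$

For nonzero $L\in V_1$, we have $L(\ell_{a,b})=\operatorname{Tr}(b\,p_L(a))$, where $p_L(a):=L(1)+\sum_iL(z_i)a^i$ has at most $M$ roots. If $p_L(a)\ne0$, the trace is nonzero for a fraction $1-1/q$ of all $b$. Therefore

$$\Big(1-\frac1{4q}\Big)s_0\le\|E_1(L)\|_0\le s_0,$$

which gives (E1) and (E2).

A two-dimensional subspace of $V_1$ has $q^2-1$ nonzero elements. Each coordinate that does not vanish on the subspace is nonzero on exactly $q^2-q$ of them. The number of such coordinates is thus at least

$$\frac{q^2-1}{q^2-q}\Big(1-\frac1{4q}\Big)s_0\ge\Big(1+\frac1{2q}\Big)s_0.$$

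This is (E3). $\square$

*Proof of Lemma 4.2.* Set $R:=N^{20}$, $B:=N^{160}$, and $M:=NB$. Partition $M$ new variables into $N$ blocks of size $B$. Let $\mathbf H$ be a $15N\times M$ matrix with independent entries distributed as $\operatorname{Bin}(2R,1/2)-R$. Denote its first $N$ rows by $\mathbf H_1$ and its other $14N$ rows by $\mathbf H_2$. Independently draw $\boldsymbol\omega$ uniformly from $\{1,\dots,2M\}^M$ and $\tau$ uniformly from $\{1,\dots,2MN\}$. The system $\mathcal Q'$ consists of

$$z_i^2=z_i,\qquad\sigma_j=1,\qquad\mathbf H_2\mathbf z=\mathbf 0,\qquad Q(\mathbf H_1\mathbf z)=0\quad(Q\in\mathcal Q),\tag{B.1}$$

together with $\boldsymbol\omega^T\mathbf z=\tau$. Statement (b), property (E1), and the bound on the coefficients hold by construction.

A sum of $j$ independent entries takes the value $u$ with probability

$$p_j(u)=\binom{2Rj}{Rj+u}4^{-Rj}\le p_j(0).$$

The sequence $\sqrt i\binom{2i}{i}4^{-i}$ increases from $1/2$ to $1/\sqrt\pi$. Hence, for $1\le j\le N$,

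$$p_1(0)\le N^{-10},\qquad p_N(0)\ge\frac1{2\sqrt{RN}},\qquad p_j(0)\le\sqrt{\frac Nj}\,p_N(0).\tag{B.2}$$

We also have $p_N(1)=\frac{RN}{RN+1}p_N(0)$.

*The encoder properties.* The map $L\mapsto(L(z_i))_i$ sends $V_1$ into $\ker(\mathbf H_2)$. It is injective because $L(1)=L(\sigma_1)$. It therefore suffices to show that $\ker(\mathbf H_2)$ has no $j$-dimensional subspace supported on $h$ coordinates, for $(j,h)=(1,N/2)$ and $(j,h)=(2,3N/2)$.

If such a subspace exists, then some $j$ of the corresponding $h$ columns lie in the span of the other $h-j$. We bound this event by Odlyzko's argument [21]. A vector in a fixed subspace of dimension at most $h$ is determined by a fixed set of at most $h$ of its coordinates. By (B.2), an independent column of $\mathbf H_2$ lies in that subspace with probability at most $N^{-10(14N-h)}$. Since $M=N^{161}$, the union bound gives a failure probability of at most

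$$h^j\,N^{161h-10j(14N-h)}.$$

The exponent of $N$ is $-54.5N$ in the first case and $-8.5N$ in the second. Thus (c) holds with probability $1-o(1)$.

*Existence of a solution.* Fix a solution $\mathbf w\in\{0,1\}^N$ of $\mathcal Q$, and put $\mathbf u:=(\mathbf w,\mathbf 0)\in\{0,1\}^{15N}$. A *selection* consists of one column of $\mathbf H$ from each block. Let $Y$ count the selections whose sum is $\mathbf u$. The indicator vector of any such selection solves (B.1).

A fixed selection has sum $\mathbf u$ with probability

$$\beta:=\prod_ip_N(u_i)\ge e^{-1/R}p_N(0)^{15N}.$$

By (B.2),

$$\mathrm EY=B^N\beta\ge e^{-1/R}\big(2^{-15}N^{2.5}\big)^N\longrightarrow\infty.$$

Consider a second selection that agrees with the first in exactly $j<N$ blocks. Conditionally on all columns of the first, it has sum $\mathbf u$ with probability at most

$$p_{N-j}(0)^{15N}\le e^{1/R}\beta\Big(\frac N{N-j}\Big)^{15N/2}\le e^{1/R}\beta N^{8j}.$$

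The last step holds for $N\ge16$, because convexity gives $\log\frac N{N-j}\le\frac j{N-1}\log N$. The fraction of selections that agree with the first in $j$ blocks is at most $(N/B)^j$. Therefore

$$\frac{\mathrm EY^2}{(\mathrm EY)^2}\le\frac1{\mathrm EY}+e^{1/R}\sum_{j\ge0}\Big(\frac{N^9}B\Big)^j=1+o(1).$$

By Chebyshev's inequality, $Y>0$ with probability $1-o(1)$.

*Isolation.* Fix $\mathbf H$ for which both of the preceding events occur. With probability at least $1/2$, a single solution of (B.1) minimizes $\boldsymbol\omega^T\mathbf z$ [19]. The minimum lies in $\{1,\dots,2MN\}$, so $\tau$ equals it with probability $1/(2MN)$. In that case (a) holds. $\square$

## Appendix C. Proofs of Theorems 3.5–3.7 and Corollaries 3.8 and 3.9

Suppose that (4.3) is built from a system with $|Z|\le1$ and a valid encoder. By Lemma 3.3 (a) and (4.2),

$$\|E_d(L)\|_0>Ks\qquad\text{for every spurious }L\in V_d.\tag{C.1}$$

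A nonzero vector in $\ker(\mathbf A)$ is $E_d(L)$ with $L\ne0$ and $L(1)=0$. Such an $L$ is spurious, so $\operatorname{spark}(\mathbf A)>Ks$. If $Z=\{\mathbf w\}$, then $\bar{\mathbf x}:=E_d(\mathrm{ev}_{\mathbf w})$ is an $s$-sparse solution of $\mathbf A\mathbf x=\mathbf y$. Since $E_d$ is injective, $\mathbf w$ can be computed from $\bar{\mathbf x}$ by linear algebra.

*Proof of Theorem 3.5.* Let a 3-CNF formula be given. Over a finite field, apply [24], Section 4.1, and Lemma 4.1. Over $\mathbb R$, apply Section 4.1 and Lemma 4.2. Then form (4.3). The degree $d$ depends only on $K$ and $\mathbb F$, so the construction takes polynomial time.

If the formula is satisfiable, then with inverse polynomial probability the resulting system has exactly one solution and a valid encoder. In that event the instance satisfies the promise. Over $\mathbb R$, its solution is a tensor power of a 0/1 vector, and the entries of $\mathbf A$ are polynomially bounded by Section 4.3.

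Run the solver, decode its output into an assignment, and accept only if this assignment satisfies the formula from which the system was built. An unsatisfiable input is never accepted. After polynomially many independent repetitions, a satisfiable input is accepted with probability at least $2/3$. A solver with a polynomial time bound is stopped at that bound on inputs violating the promise. $\square$

*Proof of Theorem 3.6.* Apply [24], Section 4.1, and the matrix construction of Section 4.3. Suppose that $Z=\{\mathbf w\}$. Then $\mathbf X(\mathrm{ev}_{\mathbf w})=\mathbf v\mathbf v^T$ is feasible, where $v_S=\prod_{i\in S}w_i$. Its row indexed by the empty set contains $\mathbf w$.

A nonzero matrix in $\ker(\mathcal A)$ is $\mathbf X(L)$ with $L\ne0$ and $L(1)=0$. This $L$ is spurious, so Lemma 3.3 (b) gives $\operatorname{mrk}(\mathcal A)\ge2^k>K$. We conclude by the same verification and repetition as above. $\square$

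*Proof of Theorem 3.7.* For (a), Section 4.1, Lemma 4.1, and (4.3) are deterministic. The bound on the spark and the satisfiable case were shown at the start of this appendix. If $Z=\emptyset$, every solution of $\mathbf A\mathbf x=\mathbf y$ encodes a nonzero, hence spurious, functional, and (C.1) applies.

For (b), repeat the vector construction with $d=\lceil(\log n_0)^{2/\epsilon}\rceil$. It runs in quasipolynomial time, and Lemma 3.3 (a) gives a margin $2^{\Omega(d)}$. Since $\log n=d\log n_0\le d^{1+\epsilon/2}$, we have $(\log n)^{1-\epsilon}=o(d)$. The margin therefore exceeds the required one for large inputs.

For matrices, take $k=\lceil(\log M)^{2/\epsilon}\rceil$. Then $\operatorname{mrk}(\mathcal A)\ge2^k$ and $n\le(M+1)^{4k}$, and the same calculation applies. $\square$

*Proof of Corollary 3.8.* The metric $\|\mathbf x\|_{t,1-2}$ is nonnegative and vanishes exactly on $(t+1)$-sparse vectors. The matrix metric likewise vanishes exactly on matrices of rank at most $t+1$ [17, Lemma 3.2 (d)].

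If $s-1\le t\le(K-1)s-1$, then $\bar{\mathbf x}$ has objective value zero. Any minimizer differs from it by a kernel vector with at most $s+t+1\le Ks$ nonzero entries, so it equals $\bar{\mathbf x}$. The same argument with $r=1$ proves (b).

It remains to treat $0\le t\le s-2$. The products of $d$ blocks from Lemma 4.2 (b) partition the coordinates into $s=N^d$ cells. For any feasible $\mathbf x=E_d(L)$, the sum over a cell is

$$L(\sigma_{j_1}\cdots\sigma_{j_d})=L(1)=1.$$

Let $\Gamma$ index $t$ largest magnitudes of $\mathbf x$. Choose $s-t$ cells disjoint from $\Gamma$, and let $J$ be their union. Let $\mathbf a\in\mathbb R^{s-t}$ list the $l_1$ norms of $\mathbf x$ on these cells, so that every $a_i\ge1$. Then

$$\|\mathbf x\|_{t,1-2}\ \ge\ \|\mathbf x_J\|_1-\|\mathbf x_J\|_2\ \ge\ \|\mathbf a\|_1-\|\mathbf a\|_2\ \ge\ s-t-\sqrt{s-t}\ =\ \|\bar{\mathbf x}\|_{t,1-2}.$$

The first inequality follows from the triangle inequality. Since $\mathbf x_J\ne\mathbf 0$, it is strict unless $\mathbf x$ vanishes outside $\Gamma\cup J$. The second is strict unless each chosen cell contains a single nonzero entry. The third follows from $\|\mathbf a\|_2\le\|\mathbf 1\|_2+\|\mathbf a-\mathbf 1\|_1$. Thus every minimizer is $s$-sparse and equals $\bar{\mathbf x}$. $\square$

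*Proof of Corollary 3.9.* We use the instances of Theorem 3.5. If $\ker(\mathbf A)=\{\mathbf 0\}$, then $\bar{\mathbf x}$ is found by linear algebra, so assume otherwise.

For (a), take $K\ge1/\alpha$, the code $\ker(\mathbf A)$, and any solution $\mathbf x_1$ of $\mathbf A\mathbf x=\mathbf y$ as the received word. The codeword $\mathbf x_1-\bar{\mathbf x}$ is at distance at most $s<\alpha\operatorname{spark}(\mathbf A)$. It is therefore the unique nearest codeword, and it reveals $\bar{\mathbf x}$.

For (b), take a real instance with $K\ge\alpha^{-p}$. A basis of $\ker(\mathbf A)\cap\mathbb Z^n$ and an integer solution $\mathbf x_1$ of $\mathbf A\mathbf x=\mathbf y$ can be computed in polynomial time from the Hermite normal form [12]. Every nonzero vector of this lattice has more than $Ks$ nonzero integer entries, and hence $l_p$ norm greater than $(Ks)^{1/p}$. The lattice point $\mathbf x_1-\bar{\mathbf x}$ is at distance $s^{1/p}\le\alpha(Ks)^{1/p}$ from $\mathbf x_1$, so it is the unique nearest one.

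For (c), use the lattice $\ker(\mathbf A_0)\cap\mathbb Z^n$ with the same $K$. It contains $\bar{\mathbf x}$, whose norm is $s^{1/p}$. By (C.1), every lattice vector not parallel to $\bar{\mathbf x}$ has norm greater than $(Ks)^{1/p}$. Since $\bar{\mathbf x}$ is a nonzero 0/1 vector, the shortest vectors are $\pm\bar{\mathbf x}$. $\square$
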